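# Sharp Learning Rates of Indefinite Kernel Network with Dependent Sampling

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine the exact worst-case order of the error of the coefficient regularized indefinite kernel network for strongly mixing samples. The result covers every polynomial decay of the mixing coefficients and every exponent in the prior condition, and it is sharp including logarithmic factors. It improves the rates of Sun and Wu wherever they can be improved, under a weaker assumption on the outputs. Up to the saturation level of the algorithm, the new rates are minimax optimal. We also show that the summability exponent in the usual kernel condition is critical. If the condition is imposed only with exponents larger than one, the network can converge arbitrarily slowly, even for noiseless and exponentially mixing samples.

**Keywords:** Kernel network; indefinite kernel; coefficient regularization; α-mixing condition; minimax rate.

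## 1 Introduction

Our purpose is to find out exactly how fast the indefinite kernel network learns from dependent samples. We prove an upper bound, match it by lower bounds, and examine whether the condition imposed on the kernel is needed.

Let $X$ be a Borel subset of $\mathbb R^n$ and let $\rho$ be a probability measure on $X\times\mathbb R$. Write $\rho_X$ for its marginal, $X_\rho$ for the support of $\rho_X$, and $\|\cdot\|_\rho$ for the norm of $L^2_{\rho_X}$. We do not require $X_\rho=X$. The regression function $f_\rho(x)=\mathbb E(y|x)$ is to be estimated from the first $m$ terms $\mathbf z$ of a sequence $z_i=(x_i,y_i)$, each term of which has law $\rho$.

Let $K:X\times X\to\mathbb R$ be bounded and continuous, but not necessarily symmetric or positive definite. The kernel network selects from

$$\mathscr H_{K,\mathbf x}=\Big\{f_{\mathbf c}=\sum_{j=1}^m c_jK(\cdot,x_j):\mathbf c\in\mathbb R^m\Big\}$$

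the function

$$f_{\mathbf z}=f_{\mathbf c_{\mathbf z}},\qquad \mathbf c_{\mathbf z}=\arg\min_{\mathbf c\in\mathbb R^m}\ \frac1m\sum_{i=1}^m(y_i-f_{\mathbf c}(x_i))^2+\lambda m\sum_{j=1}^mc_j^2. \tag{1.1}$$

For independent samples, Sun and Wu [16] obtained polynomial rates for (1.1) with no further assumption on $K$. Wu [21] obtained faster rates by decomposing the kernel under a summability condition. Minimax rates were later proved by Guo and Shi [10]; see also [13, 15].

For dependent samples, the closest work is that of Sun and Wu [17], whose Theorem 5.1 we improve. Related results concern positive definite kernels. Z. Sun and Lin [18] showed that kernel ridge regression nearly attains the independent-sample rate when the outputs are bounded, the target lies in the reproducing kernel Hilbert space, and the strong mixing coefficients decay fast enough. Blanchard and Zadorozhnyi [3] treated spectral algorithms under a different notion of dependence. These results do not identify the cost of slow mixing or of a rough target.

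Let $\mathcal F_k=\sigma(z_1,\dots,z_k)$, with $\mathcal F_k$ trivial for $k\le0$. The strong mixing coefficients are

$$\alpha_i=\sup\big\{|P(A\cap B)-P(A)P(B)|:\ k\ge1,\ A\in\mathcal F_k,\ B\in\sigma(z_j:j\ge k+i)\big\}.$$

Throughout, we assume that for some $a,t>0$,

$$\alpha_i\le a\,i^{-t}\qquad(i\ge1), \tag{1.2}$$

and we put $\tau=t/(1+t)$. Stationarity is not needed for the upper bounds.

Our moment assumption concerns only the noise. For some $M>0$ and $\gamma\ge0$,

$$\big(\mathbb E|y-f_\rho(x)|^p\big)^{1/p}\le Mp^\gamma\qquad(p\ge1). \tag{1.3}$$

Bounded, sub-Gaussian and sub-exponential noise correspond to $\gamma=0,\frac12,1$. The assumption in [17] is $\mathbb E|y|^l\le c\,l!\,M_0^l$ for all $l\in\mathbb N$, with $c\ge1$. It implies (1.3) with $\gamma=1$, because $\|y-f_\rho(x)\|_p\le2\|y\|_{\lceil p\rceil}\le4cM_0p$.

Under the hypotheses of [17], with prior exponent $0<\beta\le2$, we show that the exact learning exponent of (1.1) is

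$$\min\Big\{\frac{\beta}{2\beta+1},\ \ \frac{2t}{1+t}\cdot\frac{\beta}{2\beta+1},\ \ \frac{t\beta}{1+t}\Big\}.$$

The three terms reflect ordinary noise, long runs of repeated noise, and regions that the sample never visits. We also determine the logarithmic factors and the effect of a capacity assumption.

Section 2 describes the kernel and proves a stability lemma. Section 3 contains the probability estimates, and Section 4 turns them into an error bound. The learning rates are stated and compared with earlier ones in Section 5. Section 6 proves that they are sharp, and Section 7 shows that the exponent in the kernel condition is critical.

In what follows, $C$ denotes a constant that may change from line to line. It depends only on $a,t,M,\gamma$ and on the parameters $\kappa,s,R,\beta$ introduced below. The same convention applies to $\asymp$.

## 2 Factorization of indefinite kernels

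The operator $L_Kf=\int_XK(\cdot,u)f(u)\,d\rho_X(u)$ is compact on $L^2_{\rho_X}$. Let

$$L_K=\sum_l\sigma_l\,\varphi_l\otimes\psi_l,\qquad\sigma_l>0,$$

be its singular value decomposition. We use the continuous representatives $\varphi_l=\sigma_l^{-1}L_K\psi_l$ and $\psi_l=\sigma_l^{-1}L_K^*\varphi_l$. The following condition is the one used in [17, 21].

**Kernel Condition.** There is $\kappa\ge1$ such that $\sum_l\sigma_l\varphi_l^2(x)\le\kappa^2$ and $\sum_l\sigma_l\psi_l^2(x)\le\kappa^2$ for all $x\in X_\rho$.

Define $\Phi,\Psi:X_\rho\to\ell^2$ and operators $\Sigma,\Sigma_\mu$ on $\ell^2$ by

$$\Phi(x)=(\sqrt{\sigma_l}\varphi_l(x))_l,\quad\Psi(x)=(\sqrt{\sigma_l}\psi_l(x))_l,\quad\Sigma=\operatorname{diag}(\sigma_l),\quad\Sigma_\mu=\Sigma+\mu I.$$

**Capacity Condition.** For some $0<s\le1$, all $x\in X_\rho$ and all $0<\mu\le1$,

$$\|\Sigma_\mu^{-1/2}\Phi(x)\|^2\le\kappa^2\mu^{-s},\qquad\|\Sigma_\mu^{-1/2}\Psi(x)\|^2\le\kappa^2\mu^{-s}.$$

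For $s=1$ this follows from the Kernel Condition, so **the case $s=1$ involves no additional assumption**. For $s<1$ it holds, with a suitable $\kappa$, if the singular functions are uniformly bounded and $\sigma_l=O(l^{-1/s})$. It is a pointwise form of the effective dimension condition of [4], close to the embedding condition of [9].

The next lemma expresses the decomposition of [21] in coordinates. We include the proof because we need the identity at every pair of points: the law of $(x_i,x_j)$ may be singular with respect to $\rho_X\times\rho_X$.

**Lemma 2.1.** *Under the Kernel Condition:*

(i) *$K(x,u)=\langle\Phi(x),\Psi(u)\rangle$ for all $x,u\in X_\rho$;*

(ii) *$\mathbb E\,\Phi\otimes\Phi=\mathbb E\,\Psi\otimes\Psi=\Sigma$, $\|\Sigma\|\le\kappa^2$, and $\|\langle\Phi(\cdot),v\rangle\|_\rho=\|\Sigma^{1/2}v\|$ for $v\in\ell^2$.*

*Proof.* Fix $x\in X_\rho$. If $g\in\ker L_K$, the continuous function $L_Kg$ vanishes almost everywhere, hence at $x$. Thus $K(x,\cdot)\perp\ker L_K$, and $K(x,\cdot)=\sum_l\sigma_l\varphi_l(x)\psi_l$ in $L^2_{\rho_X}$.

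On $X_\rho$, the tail of this series is at most $\kappa(\sum_{l>n}\sigma_l\varphi_l^2(x))^{1/2}$ in absolute value. Its sum is therefore continuous and equals $K(x,\cdot)$ throughout $X_\rho$. This proves (i). Part (ii) follows from orthonormality and $\sum_l\sigma_l=\mathbb E\|\Phi\|^2\le\kappa^2$. □

The usual formula for $f_{\mathbf z}$ contains a product of two empirical operators that do not commute. We avoid this product by using two coupled equations, as in the classical augmented system for least squares [2].

**Lemma 2.2.** *Let $\mu>0$ and let $A,B$ be bounded operators on $\ell^2$ such that*

$$\|\Sigma_\mu^{-1/2}(A-\Sigma)\Sigma_\mu^{-1/2}\|\le\tfrac12,\qquad\|\Sigma_\mu^{-1/2}(B-\Sigma)\Sigma_\mu^{-1/2}\|\le\tfrac12. \tag{2.1}$$

*If $Av+\mu w=h_1$ and $Bw-\mu v=h_2$, then*

$$\|\Sigma_\mu^{1/2}v\|\le5\big(\|\Sigma_\mu^{-1/2}h_1\|+\|\Sigma_\mu^{-1/2}h_2\|\big).$$

*Proof.* Multiplying both equations by $\Sigma_\mu^{-1/2}$ gives, in $\ell^2\oplus\ell^2$,

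$$(Q+Q')\big(\Sigma_\mu^{1/2}v,\Sigma_\mu^{1/2}w\big)=\big(\Sigma_\mu^{-1/2}h_1,\Sigma_\mu^{-1/2}h_2\big).$$

Here $Q'$ is the direct sum of the two operators in (2.1), and $Q$ acts on the $l$-th pair of coordinates by

$$\frac1{\sigma_l+\mu}\begin{pmatrix}\sigma_l&\mu\\-\mu&\sigma_l\end{pmatrix}.$$

This matrix is a rotation multiplied by a number at least $1/\sqrt2$. Hence $\|(Q+Q')h\|\ge(1/\sqrt2-1/2)\|h\|\ge\|h\|/5$ for every $h$. □

## 3 Empirical approximation by dependent sampling

We need one estimate for averages of vectors and one for averages of operators. Both start from the covariance inequality of Dehling and Philipp [7], also recorded in [17, Lemma 3.1]. Write $\|\xi\|_p=(\mathbb E\|\xi\|^p)^{1/p}$.

**Lemma 3.1.** *Let $\zeta$ and $\xi$ take values in a separable Hilbert space and be measurable with respect to $\mathcal F_n$ and $\sigma(z_j:j\ge n+k)$, respectively. If $p>2$ and both have finite $p$-th moments, then*

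$$|\mathbb E\langle\zeta,\xi\rangle-\langle\mathbb E\zeta,\mathbb E\xi\rangle|\le15\,\alpha_k^{1-2/p}\|\zeta\|_p\|\xi\|_p.$$

Suppose that $\xi_i=\xi(z_i)$ takes values in a separable Hilbert space and satisfies

$$\mathbb E\xi_i=0,\qquad\|\xi_i\|_p\le Gp^\gamma\quad(p\ge1). \tag{3.1}$$

For $k\ge1$ and $p=3+\log k$, assumption (1.2) gives $\alpha_k^{1-2/p}\le\max\{a,1\}e^{2t}k^{-t}$. Consequently,

$$|\mathbb E\langle\xi_i,\xi_{i+k}\rangle|\le CG^2k^{-t}(3+\log k)^{2\gamma}, \tag{3.2}$$

$$\mathbb E\|\mathbb E(\xi_i|\mathcal F_n)\|\le CGk^{-t}(3+\log k)^\gamma\qquad(n\le i-k). \tag{3.3}$$

For (3.3), take $\zeta$ to be the unit vector in the direction of $\mathbb E(\xi_i|\mathcal F_n)$, or zero where this vector vanishes.

For $m\ge3$, define

$$\varepsilon_m=\begin{cases}m^{-\tau}(\log m)^\gamma,&0<t<1,\\ m^{-1/2}(\log m)^{\gamma+1/2},&t=1,\\ m^{-1/2},&t>1.\end{cases}$$

The power $m^{-\tau}$ is familiar from the dependent Marcinkiewicz–Zygmund laws of Rio [14] and of Dedecker and Merlevède [6]. The following proof uses the blocking and martingale approximation standard in that subject.

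**Proposition 3.2.** *Under (3.1), $\ \mathbb E\big\|\frac1m\sum_{i=1}^m\xi_i\big\|\le CG\varepsilon_m$.*

*Proof.* Let $q=\lceil m^{1/(1+t)}\rceil$. Split $\{1,\dots,m\}$ into consecutive blocks $I_1,I_2,\dots$ of length $q$, the last possibly shorter. Put

$$S_b=\sum_{i\in I_b}\xi_i,\qquad\bar S_b=\mathbb E(S_b|\mathcal F_{(b-2)q}).$$

The variables $S_b-\bar S_b$ with $b$ of a fixed parity are martingale differences. By orthogonality and (3.2),

$$\mathbb E\Big\|\sum_b(S_b-\bar S_b)\Big\|^2\le2\sum_b\mathbb E\|S_b\|^2\le CG^2m\sum_{k=1}^qk^{-t}(3+\log k)^{2\gamma}\le CG^2m^2\varepsilon_m^2.$$

For $t<1$, the last step uses $q^{1-t}/m\asymp m^{-2\tau}$. By (3.3),

$$\sum_b\mathbb E\|\bar S_b\|\le CGmq^{-t}(3+\log q)^\gamma\le CGm\varepsilon_m.$$

The two estimates give the result. □

To verify (2.1) for rough targets we need an operator norm estimate, since the Hilbert–Schmidt norm is too large when $t>1$. The matrix inequality of [1] requires geometric absolute regularity and does not apply under (1.2). We use instead the following combination of Tropp's martingale argument [19] with the dimension-free device of Hsu, Kakade and Zhang [11].

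**Lemma 3.3.** *Let $(d_b)$ be a finite sequence of self-adjoint martingale differences on $\ell^2$, square integrable in Hilbert–Schmidt norm, with $\|d_b\|\le1/\theta$. Put $W=\sum_b\mathbb E_{b-1}d_b^2$, where $\mathbb E_{b-1}$ denotes conditional expectation given the past. For $u\ge2$,*

$$P\Big(\Big\|\sum_bd_b\Big\|>\theta\|W\|+\frac u\theta\Big)\le4e^{-u}\theta^2\,\mathbb E\operatorname{tr}W.$$

*Proof.* First suppose the dimension is finite. Since $e^x\le1+x+x^2$ on $[-1,1]$ and the logarithm is operator monotone,

$$\log\mathbb E_{b-1}e^{\theta d_b}\preceq\theta^2\mathbb E_{b-1}d_b^2.$$

Lieb's theorem [12] states that $T\mapsto\operatorname{tr}\exp(H+\log T)$ is concave on positive definite matrices for each self-adjoint $H$. Together with Jensen's inequality and monotonicity of the trace exponential, it shows that

$$\operatorname{tr}\exp\sum_{b\le n}\big(\theta d_b-\theta^2\mathbb E_{b-1}d_b^2\big)$$

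is a supermartingale. Hence $Y=\theta\sum_bd_b-\theta^2W$ satisfies

$$\mathbb E\operatorname{tr}(e^Y-I-Y)\le-\mathbb E\operatorname{tr}Y=\theta^2\mathbb E\operatorname{tr}W.$$

The operator $e^Y-I-Y$ is positive. If $\sum_bd_b$ has an eigenvalue larger than $\theta\|W\|+u/\theta$, then $Y$ has one larger than $u$, and so $\operatorname{tr}(e^Y-I-Y)\ge e^u-1-u\ge e^u/2$. Apply Markov's inequality, and repeat the argument with $-d_b$.

In general, apply this case to $\Pi_nd_b\Pi_n$, where $\Pi_n$ projects onto the first $n$ coordinates. The corresponding quadratic variation is at most $\Pi_nW\Pi_n$, and $\|\Pi_n(\sum_bd_b)\Pi_n\|$ increases to $\|\sum_bd_b\|$. Let $n\to\infty$. □

The next estimate loses no logarithm. This is achieved by applying Lemma 3.3 at every dyadic scale and controlling the quadratic variation at each scale by the coarser ones.

**Proposition 3.4.** *Let $N\ge1$, and let $\phi:X_\rho\to\ell^2$ be measurable with $\|\phi(x)\|^2\le N$ and $\Gamma:=\mathbb E\,\phi\otimes\phi\preceq I$. Then*

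$$P\Big(\Big\|\frac1m\sum_{i=1}^m\phi(x_i)\otimes\phi(x_i)-\Gamma\Big\|>\frac12\Big)\le CN^{1+t}m^{-t}.$$

*Proof.* For integers $r\ge0$, set $u_r=(2+t)(r+1)$ and $\epsilon_r=(a_02^{-r})^{1/2}$. Choose $a_0=a_0(t)\in(0,1)$ so small that

$$\sum_{r\ge0}2\epsilon_r(2+u_r)\le\tfrac14. \tag{3.4}$$

If $a_0m<N$, then $N^{1+t}m^{-t}\ge a_0^t$ and there is nothing to prove. Otherwise choose an integer $J\ge0$ with $2^J\le a_0m/N<2^{J+1}$.

Put $T_{i,-1}=\phi(x_i)\otimes\phi(x_i)$, and for $j\ge0$ put

$$T_{i,j}=\mathbb E\big(T_{i,-1}\big|\mathcal F_{n_j(i)}\big),\qquad n_j(i)=2^j\big(\lceil i/2^j\rceil-2\big).$$

We have $n_j(i)<i-2^j$. Also $n_{j+1}(i)\le n_j(i)$, because $2\lceil i/2^{j+1}\rceil\le\lceil i/2^j\rceil+1$.

Since $\|T_{i,j}-\Gamma\|_{HS}\le2N$, estimate (3.3) with $\gamma=0$ gives

$$\mathbb E\|T_{i,j}-\Gamma\|_{HS}\le CN2^{-jt},\qquad\mathbb E\|T_{i,j}-\Gamma\|_{HS}^2\le CN^22^{-jt}. \tag{3.5}$$

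These bounds hold trivially for $j=-1$ as well. Define $H_j=\frac1m\sum_i(T_{i,j}-\Gamma)$. We must bound $H_{-1}$. At the coarsest scale, (3.5) yields

$$P(\|H_J\|>\tfrac14)\le CN2^{-Jt}\le CN^{1+t}m^{-t}. \tag{3.6}$$

Fix $0\le j\le J$ and put $r=J-j$. Split the indices into consecutive blocks $I_b$ of length $2^j$, the last possibly shorter, and set

$$S_b=\sum_{i\in I_b}T_{i,j-1},\qquad\bar S_b=\mathbb E(S_b|\mathcal F_{(b-2)2^j})=\sum_{i\in I_b}T_{i,j},\qquad d_b=S_b-\bar S_b.$$

Then $\sum_bd_b=m(H_{j-1}-H_j)$. Both $S_b$ and $\bar S_b$ lie between $0$ and $2^jNI$. Hence $\|d_b\|\le2^jN$ and

$$\mathbb E(d_b^2|\mathcal F_{(b-2)2^j})\preceq\mathbb E(S_b^2|\mathcal F_{(b-2)2^j})\preceq2^jN\bar S_b.$$

The $d_b$ of either parity are martingale differences. By the last display, their quadratic variation $W$ satisfies

$$\|W\|\le2^jNm(1+\|H_j\|).$$

By the Cauchy–Schwarz inequality and (3.5),

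$$\mathbb E\operatorname{tr}W\le\sum_b\mathbb E\|S_b-\mathbb ES_b\|_{HS}^2\le CmN^22^{j(1-t)}.$$

Apply Lemma 3.3 to both parities, with $\theta=\epsilon_r/(2^jN)$ and $u=u_r$. Since $2^jN/m\le\epsilon_r^2$, we obtain

$$\|H_{j-1}-H_j\|\le2\epsilon_r(1+\|H_j\|+u_r) \tag{3.7}$$

outside an event of probability at most

$$Ce^{-u_r}m2^{-j(1+t)}\le C2^{-r}m2^{-J(1+t)}\le C2^{-r}N^{1+t}m^{-t}.$$

Sum these probabilities and add (3.6). Outside an event of probability at most $CN^{1+t}m^{-t}$, we have $\|H_J\|\le\frac14$ and (3.7) for every $j$. Downward induction using (3.4) then gives $\|H_j\|\le\frac12$ for $j=J,J-1,\dots,-1$. □

## 4 Error analysis

As in [17, 21], we compare $f_{\mathbf z}$ with $f_\lambda=(\lambda I+L_KL_K^*)^{-1}L_KL_K^*f_\rho$:

$$\|f_{\mathbf z}-f_\rho\|_\rho\le\|f_{\mathbf z}-f_\lambda\|_\rho+\|f_\lambda-f_\rho\|_\rho. \tag{4.1}$$

Throughout this section the Kernel and Capacity Conditions hold, $0<\lambda\le1$, and $\mu=\sqrt\lambda$.

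### 4.1 Approximation error

We use the same regularity assumption as [17].

**Prior Condition.** For some $\beta,R>0$, we have $f_\rho=\sum_l\sigma_l^\beta g_l\varphi_l$ with $g=(g_l)\in\ell^2$ and $\|g\|\le R$.

If it holds with $\beta>2$, it holds with exponent $2$ and radius $R\kappa^{2(\beta-2)}$. We therefore assume it with $0<\beta\le2$ for the rest of this section. Set

$$v_\lambda=\Sigma^{\beta+3/2}(\Sigma^2+\lambda I)^{-1}g,\qquad w_\lambda=\mu\Sigma^{\beta+1/2}(\Sigma^2+\lambda I)^{-1}g.$$

Then $f_\lambda=\langle\Phi(\cdot),v_\lambda\rangle$ and $\Sigma w_\lambda=\mu v_\lambda$.

**Proposition 4.1.** *We have*

$$\|f_\lambda-f_\rho\|_\rho\le R\mu^\beta,\qquad\mu\|\Sigma_\mu^{-1/2}w_\lambda\|\le R\mu^\beta,\qquad\|\Sigma_\mu^{1/2}w_\lambda\|\le2R\kappa^2\mu^{\min\{\beta,1\}}.$$

*Proof.* In the first two quantities, $g_l$ is multiplied by a factor of modulus at most $\mu^2\sigma_l^\beta/(\sigma_l^2+\mu^2)\le\mu^\beta$. In the third, the factor is at most

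$$\frac{\mu(\sigma_l+\mu)\sigma_l^\beta}{\sigma_l^2+\mu^2}\le\frac{2\mu\sigma_l^\beta}{\sigma_l+\mu}.$$

This is at most $2\mu^\beta$ if $\beta\le1$, and at most $2\kappa^2\mu$ if $1<\beta\le2$. □

### 4.2 Sample error

**Theorem 4.2.** *There is a constant $C_0\ge1$ with the following property. If $m\ge3$, $0<\eta<1$ and*

$$\lambda^{s/2}\ge C_0\,\eta^{-1/(1+t)}m^{-\tau}, \tag{4.2}$$

*then with confidence $1-\eta$,*

$$\|f_{\mathbf z}-f_\lambda\|_\rho\le C\eta^{-1}\big(\lambda^{\beta/2}+\lambda^{-s/4}\varepsilon_m\big).$$

*Proof.* Almost surely all $x_i$ lie in $X_\rho$. Put

$$A=\frac1m\sum_i\Phi(x_i)\otimes\Phi(x_i),\qquad B=\frac1m\sum_i\Psi(x_i)\otimes\Psi(x_i),\qquad N=\kappa^2\mu^{-s}.$$

Let $\Omega$ be the event (2.1). Apply Proposition 3.4 to $\phi=\Sigma_\mu^{-1/2}\Phi$ and also to $\Sigma_\mu^{-1/2}\Psi$. If $C_0$ is large enough, (4.2) gives $P(\Omega)\ge1-\eta/2$.

The minimizer in (1.1) satisfies

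$$\lambda mc_j=\frac1m\sum_i(y_i-f_{\mathbf z}(x_i))K(x_i,x_j),\qquad1\le j\le m. \tag{4.3}$$

Define

$$v_{\mathbf z}=\sum_jc_j\Psi(x_j),\qquad w_{\mathbf z}=\frac1{\mu m}\sum_i(y_i-f_{\mathbf z}(x_i))\Phi(x_i).$$

By Lemma 2.1, $f_{\mathbf z}=\langle\Phi(\cdot),v_{\mathbf z}\rangle$ on $X_\rho$, and (4.3) reads $\mu c_j=\frac1m\langle w_{\mathbf z},\Psi(x_j)\rangle$. Therefore

$$Av_{\mathbf z}+\mu w_{\mathbf z}=\frac1m\sum_iy_i\Phi(x_i),\qquad Bw_{\mathbf z}-\mu v_{\mathbf z}=0.$$

The differences $v_{\mathbf z}-v_\lambda$ and $w_{\mathbf z}-w_\lambda$ thus solve the system of Lemma 2.2 with

$$h_1=\frac1m\sum_i(y_i-f_\lambda(x_i))\Phi(x_i)-\mu w_\lambda,\qquad h_2=(\Sigma-B)w_\lambda.$$

On $\Omega$, Lemmas 2.1 and 2.2 and Proposition 4.1 give

$$\|f_{\mathbf z}-f_\lambda\|_\rho\le5\big(\|\Delta_1\|+\|\Delta_2\|+\|\Delta_3\|+R\mu^\beta\big),$$

where

$$\Delta_1=\frac1m\sum_i(y_i-f_\rho(x_i))\phi(x_i),\qquad\Delta_2=\frac1m\sum_i(f_\rho-f_\lambda)(x_i)\phi(x_i),$$

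$$\Delta_3=\Sigma_\mu^{-1/2}(B-\Sigma)w_\lambda.$$

The summands of $\Delta_1$ satisfy (3.1) with $G=M\sqrt N$. Proposition 3.2 gives $\mathbb E\|\Delta_1\|\le C\mu^{-s/2}\varepsilon_m$.

On $\Omega$ we have $\frac1m\sum_i\langle\phi(x_i),e\rangle^2\le\frac32$ for every unit vector $e$. By the Cauchy–Schwarz inequality,

$$\mathbf 1_\Omega\|\Delta_2\|^2\le\frac3{2m}\sum_i(f_\rho-f_\lambda)^2(x_i).$$

Hence $\mathbb E\,\mathbf 1_\Omega\|\Delta_2\|\le2R\mu^\beta$.

If $\beta\le1$, then on $\Omega$ we have $\|\Delta_3\|\le\frac12\|\Sigma_\mu^{1/2}w_\lambda\|\le R\kappa^2\mu^\beta$. If $\beta>1$, observe that $\Delta_3$ is the centered average of the vectors $\langle\Psi(x_i),w_\lambda\rangle\Sigma_\mu^{-1/2}\Psi(x_i)$. Their norms are at most

$$N\|\Sigma_\mu^{1/2}w_\lambda\|\le2R\kappa^4\mu^{1-s}\le2R\kappa^4,$$

so $\mathbb E\|\Delta_3\|\le C\varepsilon_m$ by Proposition 3.2.

Altogether, $\mathbb E\,\mathbf 1_\Omega\|f_{\mathbf z}-f_\lambda\|_\rho\le C(\mu^\beta+\mu^{-s/2}\varepsilon_m)$. Markov's inequality at level $\eta/2$ completes the proof. □

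## 5 Learning rates

For arbitrary $\beta>0$, put

$$\bar\beta=\min\{\beta,2\},\qquad\beta_*=\frac s{2\max\{t,1\}},\qquad\mu_m=\max\big\{\varepsilon_m^{2/(2\bar\beta+s)},\,m^{-\tau/s}\big\},\qquad r_m=\mu_m^{\bar\beta}.$$

**Theorem 5.1.** *Assume (1.2), (1.3), and the Kernel, Capacity and Prior Conditions. Given $0<\eta<1$, choose $\lambda=(C_0\eta^{-1/(1+t)})^{2/s}\mu_m^2$. For $m$ large enough, with confidence $1-\eta$,*

$$\|f_{\mathbf z}-f_\rho\|_\rho\le C_\eta\,r_m.$$

*The constant $C_\eta$ and the threshold for $m$ depend only on $\eta$ and the parameters in the assumptions. For large $m$,*

$$r_m=\begin{cases}m^{-\frac{t\beta}{(1+t)s}},&\beta<\beta_*,\\[4pt] \big(m^{-\frac t{1+t}}(\log m)^\gamma\big)^{\frac{2\bar\beta}{2\bar\beta+s}},&\beta\ge\beta_*,\ t<1,\\[4pt] \big(m^{-1}(\log m)^{2\gamma+1}\big)^{\frac{\bar\beta}{2\bar\beta+s}},&\beta\ge\beta_*,\ t=1,\\[4pt] m^{-\frac{\bar\beta}{2\bar\beta+s}},&\beta\ge\beta_*,\ t>1.\end{cases}$$

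*Proof.* For large $m$ we have $\lambda\le1$. Condition (4.2) holds because $\mu_m^s\ge m^{-\tau}$. The quantity $\lambda^{\bar\beta/2}$ is a constant multiple of $r_m$. Since $\lambda\ge\mu_m^2$ and $\varepsilon_m\le\mu_m^{\bar\beta+s/2}$, we also have $\lambda^{-s/4}\varepsilon_m\le r_m$. The bound now follows from (4.1), Proposition 4.1 and Theorem 4.2, applied with exponent $\bar\beta$.

Comparing powers of $m$ shows that, for large $m$, the first term in the definition of $\mu_m$ is at least the second exactly when $\beta\ge\beta_*$. This gives the explicit formula. □

**Remark 5.2.** The hypotheses of [17, Theorem 5.1] imply ours with $s=\gamma=1$. Writing the rates as $m^{-\theta}$ up to logarithms, the exponents $\theta$ compare as follows.

| Range | Sun and Wu [17] | Theorem 5.1 |
|---|---|---|
| $t\le1,\ \beta<\frac12$ | $\frac{t\beta}4$ | $\frac{t\beta}{1+t}$ |
| $t\le1,\ \frac12\le\beta<\frac32$ | $\frac{t\beta}4$ | $\frac{2t}{1+t}\cdot\frac\beta{2\beta+1}$ |
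| $t\le1,\ \beta\ge\frac32$ | $\frac{t\bar\beta}{2\bar\beta+1}$ | $\frac{2t}{1+t}\cdot\frac{\bar\beta}{2\bar\beta+1}$ |
| $t>1,\ \beta<\frac1{2t}$ | $\frac\beta4$ | $\frac{t\beta}{1+t}$ |
| $t>1,\ \frac1{2t}\le\beta<\frac32$ | $\frac\beta4$ | $\frac\beta{2\beta+1}$ |
| $t>1,\ \beta\ge\frac32$ | $\frac{\bar\beta}{2\bar\beta+1}$ | $\frac{\bar\beta}{2\bar\beta+1}$ |

The new exponent is strictly larger whenever $t<1$ or $\beta<\frac32$. For example, at $t=\beta=\frac12$ it rises from $\frac1{16}$ to $\frac16$. For $t=1$ and $\beta\ge\frac32$, the power of the logarithm falls from $2$ to at most $\frac65$. In the remaining case, Theorem 6.1 shows that no improvement is possible.

**Remark 5.3.** For $t>1$ and $\beta\ge s/(2t)$, we obtain the exponent $\bar\beta/(2\bar\beta+s)$ known for independent sampling; see [10] and, for $\beta\ge\frac12$, [13, Corollary 1]. Independent samples satisfy (1.2) for every $t$, so for them Theorem 5.1 gives this exponent for all $\beta>0$. When $s<1$, our Capacity Condition is stronger than the averaged conditions used in [13, 18]. When $s=1$, it imposes nothing beyond the Kernel Condition.

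## 6 Optimality of the learning rates

Fix $a,t,M,\gamma,\kappa,s,R,\beta$. Given a kernel, let $\mathcal P$ be the set of laws of stationary sequences satisfying the assumptions of Theorem 5.1 with these parameters. Let $\mathcal P_0\subset\mathcal P$ consist of those for which also $\|y\|_p\le Mp^\gamma$ for all $p\ge1$. When $\gamma=1$, members of $\mathcal P_0$ satisfy the moment hypothesis of [17], since $l^l\le e^l\,l!$.

**Theorem 6.1.** *There are a bounded continuous symmetric kernel on $\mathbb R$, depending only on $s$, and a constant $c>0$ such that the following hold for all large $m$.*

(1) *If $\beta\le2$, every estimator $\hat f$ based on $\mathbf z$ satisfies*

$$\sup_{P\in\mathcal P}P\big(\|\hat f-f_\rho\|_\rho\ge c\,r_m\big)\ge\tfrac14.$$

*If $\beta_*\le\beta\le2$, the supremum may be restricted to $\mathcal P_0$.*

(2) *Whatever the value of $\beta>0$, the network (1.1) satisfies*

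$$\inf_{\lambda>0}\ \sup_{P\in\mathcal P_0}P\big(\|f_{\mathbf z}-f_\rho\|_\rho\ge c\,r_m\big)\ge\tfrac14.$$

### 6.1 Construction of the kernel and the samples

Choose disjoint sets $X_N\subset\mathbb N$ with $|X_N|=N$, for $N\ge1$. We label the points of $X_N$ by $1,\dots,N$. Let $U_N$ be a symmetric orthogonal matrix with first column $N^{-1/2}(1,\dots,1)^\top$. One may take $U_1=1$ and a Householder reflection for $N\ge2$.

Set $K=N^{1-1/s}U_N$ on $X_N\times X_N$ and $K=0$ at all other pairs of integers. Extend $K$ to $\mathbb R^2$ by bilinear interpolation. Then $K$ is continuous and symmetric, and $|K|\le1$.

Suppose $\rho_X$ is uniform on $X_N$, and write $\sigma=N^{-1/s}$. Then $L_K=\sigma U_N$, all singular values equal $\sigma$, and $\sum_l\varphi_l^2=\sum_l\psi_l^2=N$ on $X_N$. The Kernel and Capacity Conditions hold because

$$N\sigma\le1,\qquad\frac{N\sigma}{\sigma+\mu}\le N(\sigma/\mu)^s=\mu^{-s}.$$

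The Prior Condition becomes

$$\|f_\rho\|_\rho\le R\sigma^\beta. \tag{6.1}$$

Our sequences occasionally repeat one observation for a long time. Such long stays are a classical source of polynomial mixing; compare [5]. Put $a_1=(1-2^{-t})\min\{a,\frac18\}$. Let $\mathcal K$ be a set of powers of two in $[2,m]$, and choose

$$0\le p_k\le a_1k^{-1-t}\quad(k\in\mathcal K),\qquad p_1=1-\sum_{k\in\mathcal K}p_k.$$

Let $(\Lambda_j,\zeta_j)_{j\in\mathbb Z}$ be independent copies of a pair $(\Lambda,\zeta)$ such that $P(\Lambda=k)=p_k$ and, given $\Lambda=k$, the variable $\zeta$ has a prescribed law $\rho_k$ on $\mathbb R\times\mathbb R$. Define

$$z_i=\zeta_{j(i)},\qquad j(i)=\min\{j:j+\Lambda_j>i\}.$$

**Lemma 6.2.** *The sequence $(z_i)$ is stationary and satisfies (1.2). The sample $z_1,\dots,z_m$ is a function of the $2m$ pairs with $-m<j\le m$. The marginal law is $\sum_k\pi_k\rho_k$, where the $\pi_k$ are continuous functions of $(p_k)$ alone and*

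$$kp_k/2\le\pi_k\le kp_k.$$

*Proof.* Stationarity is immediate, and $i-m<j(i)\le i$ gives the second assertion. For $n\ge1$, summing a geometric series gives

$$\sum_{l\ge n}P(\Lambda>l)\le\mathbb E\big(\Lambda\mathbf 1_{\Lambda>n}\big)\le\min\{a,\tfrac18\}\,n^{-t}. \tag{6.2}$$

For $i\ge1$, define $z_i'$ in the same way as $z_i$ but using only indices $j\ge1$. This sequence is independent of $(z_i)_{i\le0}$. It agrees with $(z_i)$ at all $i\ge n$ unless $j+\Lambda_j>n$ for some $j\le0$. By (6.2), this event has probability at most $an^{-t}$.

If $A\in\sigma(z_i:i\le0)$, $B\in\sigma(z_i:i\ge n)$, and $B'$ is the corresponding event for $(z_i')$, it follows that

$$|\operatorname{Cov}(\mathbf 1_A,\mathbf 1_B)|=|\operatorname{Cov}(\mathbf 1_A,\mathbf 1_B-\mathbf 1_{B'})|\le an^{-t}.$$

Finally, $j(i)=i-l$ exactly when $\Lambda_{i-l}>l$ and $\Lambda_{i-l'}\le l'$ for all $l'>l$. Hence

$$\pi_k=p_k\sum_{l=0}^{k-1}\prod_{l'>l}P(\Lambda\le l').$$

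Each product lies in $[\frac78,1]$ by (6.2). □

### 6.2 Proof of Theorem 6.1

Let $q$ be the least power of two with $q\ge m^{1/(1+t)}$. For large $m$ we have $2\le q\le m$.

**Case (1): $\beta_*\le\beta\le2$.** We use Assouad's method [20]. Let $N=\lceil\mu_m^{-s}\rceil$. Then

$$N\le2m^\tau,\qquad\sigma^\beta\asymp\sqrt N\,\varepsilon_m\asymp r_m. \tag{6.3}$$

If $t\ge1$, let $D=N$ and let $\mathcal K$ contain all powers of two in $[2,m^{1/(1+t)^2}]$. If $t<1$, let $D=1$ and $\mathcal K=\{q\}$. In both cases take $p_k=a_1k^{-1-t}$ for $k\in\mathcal K$. These choices ensure that

$$mp_k\ge a_1D/4\quad(k\in\mathcal K),\qquad\sum_{k\in\mathcal K}\pi_k\le D/N. \tag{6.4}$$

Indeed, for $t\ge1$ we have $mp_k\ge a_1m^\tau$. For $t<1$ we have $q^{1+t}\le4m$ and $\pi_q\le a_1m^{-\tau}\le1/N$.

With small constants $a_2,\delta>0$ to be chosen in that order, define

$$M_k=a_2(\log k)^\gamma,\qquad V=\sum_{k\in\mathcal K}p_kk^2M_k^2,\qquad\delta_k=\delta kM_k\sqrt{\frac D{mV}}.$$

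The order of $V$ is $1$ for $t>1$, $(\log m)^{2\gamma+1}$ for $t=1$, and $q^{1-t}(\log m)^{2\gamma}$ for $t<1$. Thus $V\asymp m\varepsilon_m^2$ in all cases. By (6.4),

$$\delta_k\le\delta\sqrt{D/(mp_k)}\le2\delta/\sqrt{a_1},$$

which is at most $\frac12$ for small $\delta$.

For $\omega\in\{-1,1\}^D$, choose the laws in Lemma 6.2 as follows.

- Under $\rho_k$ with $k\in\mathcal K$, the input $x$ is uniform on the first $D$ points of $X_N$, and $y=\pm M_k$ with conditional probabilities $(1\pm\omega_x\delta_k)/2$.
- Under $\rho_1$, we have $y=0$, and the law of $x$ is chosen to make $\rho_X$ uniform on $X_N$. This is possible by (6.4), and the choice does not depend on $\omega$.

Denote the resulting law by $P_\omega$. For $p\ge1$,

$$\mathbb E|y|^p\le a_2^p\,\sup_{k\ge2}\big[(\log k)^{\gamma p}k^{-t/2}\big]\sum_{j\ge1}2^{-jt/2}\le(Ca_2p^\gamma)^p.$$

Fix $a_2$ so that $\|y\|_p\le Mp^\gamma/2$. Then (1.3) holds too.

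The regression function $f_\omega$ equals $\omega_nh$ at each point $n\le D$ and vanishes at the other points, where $h=\frac ND\sum_{k\in\mathcal K}\pi_kM_k\delta_k$. Since $\|f_\omega\|_\rho=h\sqrt{D/N}$, Lemma 6.2 gives

$$\frac\delta2\sqrt{\frac{NV}m}\le\|f_\omega\|_\rho\le\delta\sqrt{\frac{NV}m}.$$

By (6.3), we can fix $\delta\le\frac1{20}$, independently of $m$, so that (6.1) holds. Then $P_\omega\in\mathcal P_0$ and $\|f_\omega\|_\rho\asymp r_m$.

If $\omega$ and $\omega'$ differ in one coordinate, the Kullback–Leibler divergence between the corresponding laws of one pair $(\Lambda,\zeta)$ is

$$\frac1D\sum_{k\in\mathcal K}p_k\delta_k\log\frac{1+\delta_k}{1-\delta_k}\le\frac4D\sum_{k\in\mathcal K}p_k\delta_k^2=\frac{4\delta^2}m.$$

The sample is a function of $2m$ independent pairs. By Pinsker's inequality, its two laws are at total variation distance at most $2\delta\le0.1$.

Given an estimator $\hat f$, let $\nu_\omega$ be the fraction of points $n\le D$ at which $\omega_n\hat f(n)\le0$. For each coordinate, pair the sign vectors that differ only there. The two error probabilities in each pair sum to at least $0.9$, so the average of $\mathbb E_\omega\nu_\omega$ over $\omega$ is at least $0.45$.

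For some $\omega$, therefore, $P_\omega(\nu_\omega\ge0.1)\ge0.35$. Since $\|\hat f-f_\omega\|_\rho^2\ge\nu_\omega\|f_\omega\|_\rho^2$, we conclude that

$$\max_\omega P_\omega\big(\|\hat f-f_\omega\|_\rho\ge c\,r_m\big)\ge0.35. \tag{6.5}$$

This proves both assertions in this case.

**Case (2): $\beta<\beta_*$.** Take $\mathcal K=\{q\}$. The choice $p_q=a_1q^{-1-t}$ gives $\pi_q\asymp m^{-\tau}$. Set $N=\lceil1/\pi_q\rceil$, and then decrease $p_q$ until $\pi_q=1/N$, which is possible by continuity. We have $\sigma^\beta\asymp r_m$.

Let $x$ be the first point of $X_N$ under $\rho_q$, and uniform on the other points under $\rho_1$. Then $\rho_X$ is uniform on $X_N$. The event $\Omega_0$ that the first point does not occur in the sample has probability at least $1-2mp_q\ge\frac34$.

For assertion (1), use the noiseless outputs $y=f_\pm(x)$, where

$$f_\pm=\pm R\sigma^\beta\sqrt N\,\mathbf 1_{\{1\}}.$$

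Both laws belong to $\mathcal P$. When built from the same inputs, the two samples coincide on $\Omega_0$, while $\|f_+-f_-\|_\rho=2R\sigma^\beta$. For one of the signs, the error is therefore at least $R\sigma^\beta$ with probability at least $\frac38$.

For assertion (2), use the constant output $y=\min\{R,M\}\sigma^\beta$, which gives a law in $\mathcal P_0$. All columns of $U_N$ other than the first are orthogonal to the constants. On $\Omega_0$, the whole space $\mathscr H_{K,\mathbf x}$ is thus orthogonal to $f_\rho$. Each of its elements has error at least $\min\{R,M\}\sigma^\beta$.

**Case (3): $\beta>2$.** Here $r_m$ is the same as for $\beta=2$. Take $N$, $\sigma$ and $P_\omega$ from Case (1) with $\beta=2$. Then $\sigma^2\asymp r_m$ and $N=o(m^\tau)$.

If $\lambda>\sigma^2$, let every input be the single point of $X_1$ and let every output equal $y_0=\min\{R,M\}$. This law is in $\mathcal P_0$. By (4.3), the error is $y_0\lambda/(1+\lambda)\ge y_0\sigma^2/2$.

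Suppose $\lambda\le\sigma^2$. Let $\bar y(n)$ be the mean of the outputs observed at $n$, or zero if there are none. Choose $\omega$ attaining the maximum in (6.5) for the estimator $\bar y$. Replace the outputs by $y_i'=y_i-f_\omega(x_i)$. The new law has regression function zero and belongs to $\mathcal P_0$.

Let $T$ be the diagonal matrix with entries $\frac Nm\#\{i\le m:x_i=n\}$. Apply Proposition 3.4 with $\phi(n)=\sqrt N e_n$, where $e_n$ is the $n$-th coordinate vector. It gives $T\succeq I/2$ with probability $1-o(1)$. On this event, the new means are $\bar y'=\bar y-f_\omega$. For the new sample, (4.3) gives

$$\lambda f_{\mathbf z}=\sigma^2U_NTU_NT(\bar y'-f_{\mathbf z})\quad\text{on }X_N.$$

Consequently,

$$\|\bar y'\|_\rho\le(1+4\lambda/\sigma^2)\|f_{\mathbf z}\|_\rho\le5\|f_{\mathbf z}\|_\rho.$$

By (6.5), $\|f_{\mathbf z}\|_\rho\ge c\,r_m/5$ with probability at least $0.35-o(1)$, uniformly in $\lambda\le\sigma^2$. Decreasing $c$ completes the proof. □

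**Remark 6.3.** These are worst-case bounds for a fixed kernel. The unfavorable distributions have finite support and depend on $m$. Theorem 6.1 shows that $r_m$ is the exact rate of (1.1) on both $\mathcal P$ and $\mathcal P_0$ for all parameters, and the minimax rate on $\mathcal P$ for $\beta\le2$. We make no claim about arbitrary estimators when $\beta>2$, or on the smaller class $\mathcal P_0$ when $\beta<\beta_*$.

## 7 Sharpness of the kernel condition

Sun and Wu [17] noted that it was unclear whether the analysis in [16], which uses only continuity and boundedness of $K$, could be adapted to dependent samples. We show that its rates have no counterpart under strong mixing, even if the Kernel Condition holds with $\sigma_l$ replaced by $\sigma_l^p$ for every $p>1$. The example uses a random walk on the bilinear forms scheme, whose spectral theory is due to Delsarte [8].

**Theorem 7.1.** *Let $(\delta_m)$ be any positive sequence tending to zero. There are a compact set $X\subset[0,1]$, a continuous symmetric kernel $K$ on $X$, and a stationary sequence with $\alpha_i\le2^{-i}$ and $y_i=f_\rho(x_i)\in[0,1]$, such that:*

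(i) *for every $p>1$, $\ \sup_{x\in X}\sum_l\sigma_l^p\big(\varphi_l^2(x)+\psi_l^2(x)\big)<\infty$;*

(ii) *for every $\beta>0$, the Prior Condition holds with some $R$;*

(iii) *for all large $m$, almost surely, $\ \inf_{\lambda>0}\|f_{\mathbf z}-f_\rho\|_\rho\ge\delta_m$.*

*Proof.* Put $b_k=2^{-k^2-k/2}$. Choose increasing positive integers $m_k$ such that $\delta_m\le b_{k+1}$ whenever $m>m_k$. Let $G_k$ be the additive group of $n_k\times n_k$ matrices over $\mathbb F_2$, where $n_k=(k+2)m_k$, and let $D_k=|G_k|=2^{n_k^2}$.

Identify $G_k$ with a finite subset of $(2^{-k},2^{1-k})$, and put $X=\{0\}\cup\bigcup_{k\ge1}G_k$. Using subtraction and rank in $G_k$, define

$$K(x,u)=\begin{cases}2^{-k},&x,u\in G_k\text{ and }\operatorname{rank}(x-u)>m_k,\\0,&\text{otherwise}.\end{cases}$$

Every nonzero point of $X$ is isolated, and $0\le K(x,u)\le\min\{x,u\}$, so $K$ is continuous. Let $\rho_X$ spread mass $2^{-k}$ uniformly over $G_k$. Set $f_\rho=2^{-k^2}$ on $G_k$ and $f_\rho(0)=0$.

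To define the samples, run independently on each $G_k$ the walk

$$W_{i+1}^k=W_i^k+u_i^k(v_i^k)^\top,$$

where $W_1^k$ is uniform and the $u_i^k,v_i^k$ are independent uniform vectors in $\mathbb F_2^{n_k}$. Take labels $k_i$, independent of each other and of the walks, with $P(k_i=k)=2^{-k}$. Put $x_i=W_i^{k_i}$ and $y_i=f_\rho(x_i)$. The sequence is stationary, and $x_i$ has law $\rho_X$.

The characters of $G_k$ are $\chi_T(w)=(-1)^{\operatorname{tr}(T^\top w)}$, $T\in G_k$, and

$$\mathbb E\chi_T(uv^\top)=P(Tv=0)=2^{-\operatorname{rank}T}.$$

Finite products of these characters form an orthonormal eigenbasis for the product walk. Every nonconstant one has eigenvalue in $[0,\frac12]$. The transition operator of the stationary Markov chain $(k_i,(W_i^k)_k)$ therefore has norm at most $\frac12$ on mean-zero $L^2$ functions.

Condition a past event on the last state of the past, and a future event on the first state of the future. The Markov property and the Cauchy–Schwarz inequality then give $\alpha_i\le2^{-i}$.

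We now prove (i). A matrix of rank at most $m_k$ is a product of an $n_k\times m_k$ matrix and an $m_k\times n_k$ matrix. The proportion $\theta_k$ of such matrices in $G_k$ thus satisfies

$$\theta_k\le2^{2n_km_k}/D_k=D_k^{-k/(k+2)}\le\tfrac12.$$

The functions $2^{k/2}\chi_T\mathbf 1_{G_k}$ form an orthonormal eigenbasis of $L_K$. The eigenvalue is $4^{-k}(1-\theta_k)$ for $T=0$, and has modulus at most $4^{-k}\theta_k$ otherwise. Hence, for $x\in G_k$,

$$\sum_l\sigma_l^p\varphi_l^2(x)\le2^k4^{-kp}(1+D_k\theta_k^p)\le1+D_k^{1-pk/(k+2)}.$$

For fixed $p>1$, the last exponent is negative for all large $k$. At $x=0$ the sum vanishes. Since $\psi_l=\pm\varphi_l$, this proves (i).

For (ii), write $f_\rho=\sum_kb_k\,2^{k/2}\mathbf 1_{G_k}$. The corresponding eigenvalues are at least $4^{-k}/2$, and $\sum_kb_k^2(2\cdot4^k)^{2\beta}<\infty$ for every $\beta$.

For (iii), let $k\ge2$ and $m_{k-1}<m\le m_k$. Any two sample points in $G_k$ differ by a sum of fewer than $m_k$ matrices of rank at most one. Thus, whenever $x_j\in G_k$, we have $K(x_i,x_j)=0$ for every $i\le m$.

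The first-order condition (4.3) holds for any kernel, and it forces $c_j=0$ for these $j$, whatever the value of $\lambda$. The functions $K(\cdot,x_j)$ with $x_j\notin G_k$ vanish on $G_k$. Hence $f_{\mathbf z}=0$ on $G_k$, and

$$\|f_{\mathbf z}-f_\rho\|_\rho\ge b_k\ge\delta_m.\qquad\square$$

**Remark 7.2.** With the same kernel and the same $\rho$, independent sampling gives the rate $O(m^{-1/5})$ by [16, Corollary 2.4], as recalled in [17, Remark 5.2]. The failure in Theorem 7.1 is therefore caused by dependence. Under strong mixing, summability with exponent $p=1$ yields the rates of Theorem 5.1, whereas summability with all exponents $p>1$ guarantees no rate.
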